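\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm i}

\begin{document}
\begin{frontmatter}
\title{Minimax Rates of Semiparametric Estimation for Integrated Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The integral of a stationary diffusion is observed at $n$ times with spacing $\Delta$. The diffusion coefficient is known up to a finite-dimensional parameter, and the drift is an unknown function with $s$ bounded derivatives. We prove that the minimax rate for the parameter is $n^{-1/2}+\Delta^{s+1}$, up to a factor $n^{o(1)}$ in the second term. For $\Delta=n^{-\alpha}$, root-$n$ estimation is therefore possible if and only if $\alpha\ge1/(2s+2)$. An explicit estimator attains the upper bound without estimating the drift. When $\Delta$ is fixed, every estimator converges more slowly than every power of $n$ at a generic infinitely differentiable model, although point observations allow the root-$n$ rate. We also determine the rate exponent for every smooth nonlinear moment of the stationary law. The lower bounds use oscillating coefficients with matching iterated integrals.
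\end{abstract}
\end{frontmatter}

\section{Introduction}
Many quantities modelled by diffusions are recorded only as averages over time. A slice of an ice core averages a climate signal, a position sensor integrates a velocity, and realized variance measures the integral of the spot variance. A basic question is which inferences about the diffusion survive this averaging.

For parametric models the known results are favourable. Ditlevsen and S{\o}rensen \cite{DS} treated a fixed observation interval $\Delta$. Gloter \cite{G06} obtained the rate $n^{-1/2}$ for the diffusion parameter when $n\Delta\to\infty$ and $n\Delta^2\to0$. On a fixed time horizon, Gloter and Gobet \cite{GG} proved that averages carry the same asymptotic information about this parameter as point observations. Nonparametric estimators were studied in \cite{N07,CGR}, and uniform convergence rates by Ji and Zhu \cite{JZ}.

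Ji and Zhu motivate their work by semiparametric estimation and specification testing, where one coefficient is parametric and the other is unrestricted. For point observations, Kristensen \cite{K10} proved root-$n$ asymptotic normality in such models, even with $\Delta$ fixed. In smooth parametric models with $\Delta\to0$, Kessler \cite{Ke} replaced the condition $n\Delta^2\to0$ by $n\Delta^k\to0$ for arbitrary $k$. These results suggest that restrictions on $\Delta$ are defects of particular estimators. We show that for integrated observations with an unknown drift they apply to all estimators, and we find the exact exponent. To our knowledge, neither the upper nor the lower bound was known.

Let $Y_t=\int_0^tX_u\,du$, where $X$ is the stationary solution of
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad a:=\sigma^2 .
\end{equation}
We observe $Y_{i\Delta}$, $0\le i\le n$, and put $T=n\Delta$. In the semiparametric model $a=a_\theta$ with $\theta\in\Theta\subset\R^d$, and $b$ has $s$ bounded derivatives.

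To define the estimator, fix an integer $q\ge2$ and set
\[
\Lambda=\{1\}\cup\{q,2q,\dots,sq\},\qquad c_j=\prod_{j'\in\Lambda\setminus\{j\}}\frac{j'}{j'-j},\qquad n_0=q(q+1)s!,\qquad n'=\lfloor n/n_0\rfloor .
\]
Then $\sum_jc_j=1$ and $\sum_jc_jj^l=0$ for $1\le l\le s$. Write $\bar X_{j,i}=(Y_{ij\Delta}-Y_{(i-1)j\Delta})/(j\Delta)$. For $j\in\Lambda$, divide the first $n'n_0/j$ of these averages into $n_j=n'n_0/(j(q+1))$ consecutive groups of size $q+1$. Let $x_{j,k}$ be the first entry of the $k$th group and $D_{j,k}\in\R^q$ its vector of successive differences. Let $\Gamma$ be the $q\times q$ tridiagonal matrix with diagonal entries $2/3$ and adjacent entries $1/6$. The estimator $\hat\theta_n$ is a measurable minimizer over $\Theta$ of
\begin{equation}\label{contrast}
\mathbb C_n(\vartheta)=\sum_{j\in\Lambda}\frac{c_j}{n_j}\sum_{k=1}^{n_j}\Big[\log a_\vartheta(x_{j,k})+\frac{Q_{j,k}}{a_\vartheta(x_{j,k})}\Big],\qquad Q_{j,k}=\frac{D_{j,k}^\top\Gamma^{-1}D_{j,k}}{qj\Delta}.
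\end{equation}
This combines a Gaussian approximation on blocks, as in \cite{GG}, with Richardson extrapolation, as in \cite{TT}. The usual weak expansion spends two derivatives on each power of $\Delta$. We show that after integration against the stationary law one derivative is enough.

The main difficulty is the lower bound. A rapidly oscillating potential changes the effective diffusion coefficient \cite{LJ}, and standard estimators applied to coarse data recover the effective value \cite{PS}. An oscillation at the scale $\sqrt\Delta$ which respects the smoothness of $b$ changes that value by order $\Delta^{s+1}$. This alone gives no lower bound, since a long record can detect higher-order corrections to the homogenized law. We must match these corrections to arbitrary order. We show that they are controlled by Chen's iterated integrals \cite{Ch} of the scale function, the speed measure and its first moment over short cells. We then match these integrals for two different diffusion coefficients by an accessibility argument in the style of \cite{SJ}. The construction is a noncommutative counterpart of moment matching in functional estimation \cite{LNS}.

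Section 2 states the assumptions and results. Section 3 contains the auxiliary lemmas, and Section 4 proves the theorems.

\section{Assumptions and Main Theorems}
Write $\|f\|_{C^k}=\max_{j\le k}\sup_x|f^{(j)}(x)|$, and let $C_b^\infty$ be the Fr\'echet space on which all these norms are finite. For an integer $s\ge0$ and $A>1$, let $\mathcal C_s(A)$ be the set of $(a,b)\in C^{s+1}(\R)\times C^s(\R)$ such that
\[
\|a\|_{C^{s+1}}\le A,\qquad a\ge1/A,\qquad \|b\|_{C^s}\le A,\qquad \operatorname{sgn}(x)b(x)\le-1/A\quad\text{for }|x|\ge A .
\]
Let $\mathcal B=\{b\in C_b^\infty:\limsup_{|x|\to\infty}\operatorname{sgn}(x)b(x)<0\}$. We call $(a,b)$ a \emph{smooth pair} if $a\in C_b^\infty$, $\inf a>0$ and $b\in\mathcal B$. It is \emph{interior} if it belongs to $\mathcal C_s(A')$ for some $A'<A$. The law of the observations is denoted by $P^n_{a,b}$.

\begin{assumption}\label{A1}
$(1)$ $\Delta=\Delta_n\in(0,1]$ and $T=n\Delta\to\infty$. A constant $\Delta$ is allowed.\\
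$(2)$ $X$ is stationary and $(a,b)\in\mathcal C_s(A)$. This class contains an interior smooth pair.
\end{assumption}

\begin{remark}
The invariant density is $\pi(x)\propto a(x)^{-1}\exp(\int_0^x2b/a)$. Uniformly over the class, $ce^{-C|x|}\le\pi(x)\le Ce^{-c|x|}$. Also $\pi(y)\le Ce^{-c|y-x|}\pi(x)$ when $x$ lies between $0$ and $y$. The weighted Hardy inequality \cite{Mu} therefore gives a uniform spectral gap. Consequently, if $\zeta_k$ is a fixed functional applied to the path on the $k$th block of length $n_0\Delta$, then
\begin{equation}\label{var}
\operatorname{Var}\Big(\frac1{n'}\sum_{k=1}^{n'}\zeta_k\Big)\le\frac CT\operatorname{Var}(\zeta_1).
\end{equation}
The same holds with any fixed integer in place of $n_0$.
\end{remark}

\begin{assumption}\label{A2}
$(1)$ $\Theta\subset\R^d$ is compact and convex, with nonempty interior. The function $\ell_\theta(x)=\log a_\theta(x)$ and all its partial derivatives are bounded for $x\in\R$ and $\theta$ in a neighbourhood of $\Theta$.\\
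$(2)$ The map $\theta\mapsto a_\theta$ is injective on $\Theta$. For each $\theta\in\Theta$, the components of $\dot\ell_\theta=\nabla_\theta\ell_\theta$ are linearly independent functions.\\
$(3)$ $A$ is so large that, for some $b_*\in\mathcal B$, all pairs $(a_\theta,b_*)$ are interior.
\end{assumption}

For a parameter $\psi$ of the model, define the minimax error
\[
\mathcal R_n(\psi)=\inf\Big\{t>0:\ \inf_{\hat\psi}\sup_{(a,b)}P^n_{a,b}\big(|\hat\psi-\psi|>t\big)\le\tfrac14\Big\}.
\]
For $\psi=\theta$ the supremum is over all $(a_\theta,b)\in\mathcal C_s(A)$ with $\theta\in\Theta$. For $\psi=\pi(f):=\int f\pi$ it is over all of $\mathcal C_s(A)$.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.\\
$(1)$ There is $C<\infty$, and for every $\eta>0$ there is $c_\eta>0$, such that for all large $n$,
\begin{equation}\label{rate}
c_\eta\big(n^{-1/2}+n^{-\eta}\Delta^{s+1}\big)\le\mathcal R_n(\theta)\le C\big(n^{-1/2}+\Delta^{s+1}\big).
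\end{equation}
If $\Delta\to0$, then $\hat\theta_n-\theta=O_P(n^{-1/2}+\Delta^{s+1})$ uniformly over the model.\\
$(2)$ If $s\ge1$, $n\Delta^{2s+2}\to0$ and $\theta$ is interior to $\Theta$, then
\[
\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}N(0,\varsigma_q\Sigma^{-1}),\qquad\Sigma=\int\dot\ell_\theta\dot\ell_\theta^\top\pi .
\]
The constant $\varsigma_q$ depends only on $q$ and $s$, and $\varsigma_q\to2$ as $q\to\infty$.
\end{theorem}

\begin{remark}
For $\Delta=n^{-\alpha}$ with $0\le\alpha<1$, the theorem gives
\[
\mathcal R_n(\theta)=n^{-\min\{1/2,\,\alpha(s+1)\}+o(1)} .
\]
Along these sequences, the root-$n$ rate is attainable exactly when $n\Delta^{2s+2}$ is bounded. For $s=0$ this shows that the exponent in the classical condition on $n\Delta^2$ is necessary. For a twice differentiable drift the correct quantity is $n\Delta^6$. The limiting covariance $2\Sigma^{-1}$ is the inverse of the stationary version of the information in \cite{GG}, which is also the information for point observations with known drift.
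\end{remark}

The lower bound follows from a statement which involves no parametric family. It also limits the power of every specification test for $a$ that leaves $b$ unrestricted.

\begin{theorem}\label{T2}
Suppose that Assumption \ref{A1}$(1)$ holds. Let $(a_0,b_0)$ be a smooth pair, $s\ge0$ an integer, and $\eta,\beta>0$. Let $a_n\in C_b^\infty$ satisfy
\[
\|a_n-a_0\|_{C^s}\to0,\qquad\|a_n-a_0\|_{C^0}=O(n^{-\eta}\Delta^{s+1}).
\]
Then there are $b_n,\tilde b_n\in\mathcal B$, both converging to $b_0$ in $\|\cdot\|_{C^s}$, such that
\[
\big\|P^n_{a_0,b_n}-P^n_{a_n,\tilde b_n}\big\|_{\TV}=O(n^{-\beta}).
\]
\end{theorem}

At a fixed interval the obstruction persists for infinitely differentiable drifts which do not depend on $n$.

\begin{corollary}\label{C1}
Fix $\Delta\in(0,1]$ and suppose that Assumption \ref{A2}$(1)$--$(2)$ holds. Let $\tilde\theta_n$ be any sequence of estimators. The set of $(\theta,b)$ at which $\tilde\theta_n-\theta=O_P(n^{-\eta})$ for some $\eta>0$ is meagre in the Baire space $\operatorname{int}\Theta\times\mathcal B$.
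\end{corollary}

With point observations, a sample mean estimates $\pi(f)$ at the rate $T^{-1/2}$ for every $\Delta\le1$. For averages this remains true when $f$ is affine. The next theorem covers the other smooth $f$.

\begin{theorem}\label{T3}
Suppose that Assumption \ref{A1} holds. Let $f\in C^\infty(\R)$ be non-affine, with all derivatives of polynomial growth. For every $\eta>0$ and all large $n$,
\[
c_\eta\big(T^{-1/2}+n^{-\eta}\Delta^{s+2}\big)\le\mathcal R_n(\pi(f))\le C\big(T^{-1/2}+\Delta^{s+2}\big).
\]
\end{theorem}

\begin{remark}
In particular, when $\Delta$ is fixed, even $\E X_0^2$ has no polynomial minimax rate. The theorems determine all polynomial exponents, but they leave the subpolynomial factors in the terms involving $\Delta$ undetermined. Unbounded coefficients, and the model with parametric drift and unrestricted $a$, are not treated here.
\end{remark}

\section{Auxiliary Lemmas}
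The first lemma supplies the bias bounds. Let $\nu$ be a vector of finite signed measures on $[0,\tau]$, and let $B$ be a Brownian motion independent of $X_0$. Put
\[
V_\delta=\frac1\delta\int(X_{\delta^2t}-X_0)\,\nu(dt)\quad(\delta>0),\qquad V_0=\sigma(X_0)\int B_t\,\nu(dt).
\]

\begin{lemma}\label{Lbias}
Let $G(\delta,x,v)$ be smooth, with all derivatives of polynomial growth, and suppose that $G(-\delta,x,-v)=G(\delta,x,v)$. Put $G_\delta=G(\delta,X_0,V_\delta)$. The following bounds are uniform over $\mathcal C_s(A)$ and over $\nu$ of bounded total variation.\\
$(1)$ If finitely many numbers $d_j$, $j\ge1$, satisfy $\sum_jd_jj^l=0$ for $1\le l\le s$, then
\[
\Big|\sum_jd_j\big(\E G_{\sqrt{j\Delta}}-\E G_0\big)\Big|\le C\Delta^{s+1}.
\]
$(2)$ For bounded $\delta$, $\ \big\|\E[G_\delta|X_0]-\E[G_0|X_0]\big\|_{L^2}\le C\delta^{\min\{s+1,2\}}$.
\end{lemma}

\begin{proof}
Let $\varphi'=\sigma\circ\varphi$ and $\varphi(0)=0$. The process $\varphi^{-1}(X)$ has unit diffusion coefficient and drift $\mu=(b/\sigma-\sigma'/2)\circ\varphi$. Its invariant density $\rho$ solves $\rho'=2\mu\rho$. Hence
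\begin{equation}\label{lamp}
\|\mu\|_{C^s}+\|\varphi'\|_{C^{s+1}}\le C,\qquad|\rho^{(j)}(z)|\le Ce^{-c|z|}\quad(j\le s+1).
\end{equation}
For bounded real $\delta,\lambda$, define
\begin{align*}
V(z,\delta)&=\int\!\!\int_0^1B_t\,\varphi'(z+u\delta B_t)\,du\,\nu(dt),\\
\mathcal E(z,\delta,\lambda)&=\exp\Big(\lambda\int_0^\tau\mu(z+\delta B_t)\,dB_t-\frac{\lambda^2}2\int_0^\tau\mu^2(z+\delta B_t)\,dt\Big),\\
h(z,\delta,\lambda)&=\E\big[G(\delta,\varphi(z),V(z,\delta))\,\mathcal E(z,\delta,\lambda)\big],\qquad\Phi(\delta,\lambda)=\int h(z,\delta,\lambda)\rho(z)\,dz .
\end{align*}
By Girsanov's theorem, $\E[G_\delta|X_0=\varphi(z)]=h(z,\delta,\delta)$ for $\delta\ge0$. Replacing $B$ by $-B$ shows that $h(z,\delta,\delta)$ is even in $\delta$.

In every $L^k$ we have $\mathcal E(z,\delta,\delta)=1+O(|\delta|)$ and $V(z,\delta)=V(z,0)+O(|\delta|)$. This gives (2) for $s=0$. If $s\ge1$, both quantities have first-order expansions with remainder $O(\delta^2)$, the linear term of $\mathcal E$ being $\delta\mu(z)B_\tau$. The linear term of $h(z,\delta,\delta)$ vanishes by evenness. Its remainder grows at most polynomially in $z$, which proves (2).

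For (1) we may mollify $\mu$ and $\varphi$, keeping $\rho$ fixed, provided the constants depend only on \eqref{lamp}. The inequality then passes to the limit. We claim that $|\partial_\delta^k\partial_\lambda^l\Phi|\le C$ in each of the cases
\[
\text{(i) }k\le2s,\ l\text{ any fixed integer};\qquad\text{(ii) }\lambda=0,\ l=1,\ k\le2s+1;\qquad\text{(iii) }\lambda=0,\ l=0,\ k\le2s+2 .
\]
Differentiation produces finitely many products. Apart from $\rho$, $\mathcal E$, powers of $\lambda$ and a derivative of $G$, their factors are integrals of $g^{(j)}(z+u\delta B_t)$ times a monomial in $u$ and $B_t$. Here $g\in\{\mu,\mu^2,\varphi'\}$, and the integrator is $du\,\nu(dt)$, or $dB_t$ or $dt$ with $u=1$. The orders $j$ in one product add up to at most $k$.

Call a factor admissible if $j\le s$ when $g\in\{\mu,\mu^2\}$, and if $j\le s+1$ when $g=\varphi'$. Admissible factors and $\mathcal E$ have bounded moments of all orders, uniformly in $z$. In each of the three cases at most one factor is inadmissible. Write it as a repeated $z$-derivative of the admissible factor of highest order, and integrate by parts in $z$.

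In case (i), the remaining terms then carry at most $s$ derivatives in total, including those created by differentiating $\mathcal E$. In case (iii), $\mathcal E=1$, only $\varphi'$ occurs, and the remaining total is at most $s+1$. In case (ii), $\mathcal E=1$ and exactly one factor contains $\mu$. The remaining total is at most $s+1$ if that factor was the inadmissible one, and at most $s$ otherwise. Thus all factors become admissible, while $\rho$ and $\varphi(z)$ receive at most $s+1$ derivatives. The claim follows from \eqref{lamp}.

Now apply Taylor's formula in $\delta$ to the three terms of
\[
\Phi(\delta,\delta)=\Phi(\delta,0)+\delta\,\partial_\lambda\Phi(\delta,0)+\delta^2\int_0^1(1-u)\,\partial_\lambda^2\Phi(\delta,u\delta)\,du .
\]
By (iii), (ii) and (i), the sum is a polynomial of degree at most $2s+1$ plus $O(|\delta|^{2s+2})$. By evenness we may keep only the even part of the polynomial. Its constant term is $\E G_0$, and the weights $d_j$ annihilate its other terms.
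\end{proof}

\begin{lemma}\label{Lpar}
Under Assumption \ref{A2}$(1)$, for every $b\in\mathcal B$ there is $C$ such that
$\|P^n_{a_\theta,b}-P^n_{a_{\theta'},b}\|_{\TV}\le C\sqrt n\,|\theta-\theta'|$
for all $\theta,\theta'\in\Theta$ and $\Delta\le1$.
\end{lemma}

\begin{proof}
Parametrize the segment from $\theta$ to $\theta'$ by arc length. We use \cite[Theorems 4--6 and Lemma 1]{GG} with block length one. For smooth bounded elliptic coefficients, these results show that the law of $(\bar X_{1,1},X_\Delta)$ given $X_0=x$ has a positive density which is absolutely continuous in the parameter. Its score is bounded in $L^2$ by a constant depending only on the bounds for the coefficients. They are stated for integer $1/\Delta$, and a linear time change by a factor between $1$ and $2$ gives the general case.

The squared Hellinger distance between the two transition laws is therefore at most $C|\theta-\theta'|^2$, uniformly in $x$. The same holds for the invariant laws, because $|\nabla_\theta\log\pi(x)|\le C(1+|x|)$. By successive conditioning, the squared Hellinger distance between the laws of $X_0,(\bar X_{1,i},X_{i\Delta})_{i\le n}$ is at most $C(n+1)|\theta-\theta'|^2$. The observations are a function of this vector.
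\end{proof}

For a triple $g$ of continuous functions on $[0,1]$, let $\mathcal S_N(g)$ be the family of all iterated integrals
\[
\int_{0<z_1<\dots<z_l<1}g_{i_1}(z_1)\cdots g_{i_l}(z_l)\,dz_1\cdots dz_l,\qquad l\le N .
\]
We shall use the shuffle identity: the product of two iterated integrals of lengths $l$ and $l'$ over $[0,z]$ is a sum of iterated integrals of length $l+l'$. It follows by ordering the integration variables. Define
\begin{equation}\label{gdef}
g[v,\epsilon,\kappa]=(g_0,g_1,g_2)=\Big(1,\ \frac{e^{\epsilon v}-1}\epsilon,\ \frac{e^{\epsilon v}+e^{-\epsilon v}-2}{\epsilon^2}+\kappa e^{-\epsilon v}\Big),
\end{equation}
with $g[v,0,\kappa]=(1,v,v^2+\kappa)$.

\begin{lemma}\label{Lmatch}
For every $N\ge1$ there are $\epsilon_0>0$, a bounded subset $\mathcal U$ of a finite-dimensional subspace of $C_c^\infty(0,1)$, and $v_*\in\mathcal U$ with the following property. If $|\epsilon|\le\epsilon_0$ and $\kappa\in C[0,1]$ satisfies $\sup|\kappa|\le\epsilon_0$, then there is $v\in\mathcal U$ with
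\[
\mathcal S_N(g[v,\epsilon,\kappa])=\mathcal S_N(g[v_*,0,0]).
\]
\end{lemma}

\begin{proof}
Consider the real algebra generated by noncommuting letters $e_0,e_1,e_2$, with all words longer than $N$ set to zero. Let $\mathfrak g$ be the Lie algebra generated by the letters, and let $\mathfrak h$ be its ideal generated by $e_1,e_2$. Then $\mathfrak g=\R e_0\oplus\mathfrak h$. The solution of
\[
\gamma'=\gamma\,(e_0+g_1e_1+g_2e_2),\qquad\gamma(0)=1,
\]
lies in the group $\exp\mathfrak g$. The coefficients of $\gamma(1)$ are $\mathcal S_N(g)$, and $\gamma(1)$ belongs to the manifold $\exp(\mathfrak h)\exp(e_0)$.

For any $\tau>0$ and $v\in C_c^\infty(0,\tau)$, let $\gamma_v$ be the solution for $g=(1,v,v^2)$. Put
\[
E(v)=\operatorname{span}\big\{\gamma_v(t)(e_1+2v(t)e_2)\gamma_v(t)^{-1}:0\le t\le\tau\big\}\subset\mathfrak h .
\]
The derivative of $\gamma_v(\tau)$ in a direction $\phi\in C_c^\infty(0,\tau)$ is
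\[
\Big(\int_0^\tau\phi(t)\,\gamma_v(t)(e_1+2v(t)e_2)\gamma_v(t)^{-1}dt\Big)\gamma_v(\tau).
\]
These derivatives fill $E(v)\gamma_v(\tau)$. We show that $E(v)=\mathfrak h$ for some $v$.

Let $A_v$ denote conjugation by $\gamma_v(\tau)$. For the concatenation of two functions,
\[
E(v_1*v_2)=E(v_1)+A_{v_1}E(v_2).
\]
Choose $v_*$, over all $\tau$, so that $E_*=E(v_*)$ has maximal dimension. Then $A_{v_*}E(v)\subset E_*$ for every $v$. Taking $v=v_*$ gives $A_{v_*}E_*=E_*$. Hence $E(v)\subset E_*$ for every $v$, and so $A_vE_*\subset E(v*v_*)\subset E_*$.

Let $v$ converge boundedly to a constant $c$. It follows that $E_*$ is invariant under conjugation by $\exp(\tau(e_0+ce_1+c^2e_2))$, for all $\tau>0$ and $c\in\R$. Differentiating at $\tau=0$ shows that $E_*$ is an ideal. It therefore contains $e_1+2v(t)e_2$ for all $v$ and $t$. Thus $E_*=\mathfrak h$. Rescaling time to $[0,1]$ amounts to the automorphism $e_i\mapsto e_i/\tau$, which preserves $\mathfrak h$. We may therefore take $\tau=1$.

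Choose $\phi_1,\dots,\phi_{\dim\mathfrak h}$ whose directional derivatives form a basis of $\mathfrak h\gamma_{v_*}(1)$. With $v=v_*+\sum_it_i\phi_i$ and $g=g[v,\epsilon,\kappa]$, the map $(t,\epsilon,\kappa)\mapsto\gamma(1)$ is smooth from $\R^{\dim\mathfrak h}\times\R\times C[0,1]$ to $\exp(\mathfrak h)\exp(e_0)$. Its derivative in $t$ at the origin is invertible. The implicit function theorem completes the proof.
\end{proof}

The rest of this section shows that matching iterated integrals makes the laws of the observations close. Fix a smooth pair $(a_0,b_0)$ and constants $K\ge1$, $\eta\in(0,1)$, $\beta>0$. Put
\begin{equation}\label{scales}
S_0'(x)=\exp\Big(-\int_0^x\frac{2b_0}{a_0}\Big),\qquad m_0=\frac2{a_0S_0'},\qquad r=n^{-\eta}\sqrt\Delta,\qquad p=n^{-2\eta}\sqrt\Delta .
\end{equation}
The \emph{cells} are $I_k=[x_k,x_{k+1}]$, where $x_k=kp$. A \emph{model} is a triple $(S,m,\chi)$ of smooth functions, depending on $n$, such that
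\begin{equation}\label{model}
S'm,\ m/m_0,\ \chi'\in[1/K,K],\qquad|S''/S'|\le K,\qquad|\chi(x)-x|\le Kp .
\end{equation}
Write $\partial_Sf=f'/S'$. The model describes the stationary diffusion $Z$ with generator $Lf=(\partial_Sf)'/m$, observed through
\[
y_i=\int_{(i-1)\Delta}^{i\Delta}\chi(Z_t)\,dt,\qquad1\le i\le n .
\]

The coefficients of $Z$ are bounded and its invariant law has exponential tails. A union bound over unit time intervals gives $P(\sup_{t\le T}|Z_t|\ge R)\le Cne^{-cR}$. Choose $R\in p\mathbb N$ of order $\log n$ so that this is $O(n^{-\beta})$. At this cost in total variation we replace $Z$ by the stationary diffusion reflected in $I=[-R,R]$, since the two can be coupled until the exit time.

From now on $L$ is the self-adjoint Neumann operator on $L^2(I,m\,dx)$, whose norm is $\|\cdot\|$. We use the \emph{bilinear} form $(f,g)=\int_Ifg\,m$. The Feynman--Kac operators
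\[
U_t^\xi=e^{t(L+\ii\xi\chi)},\qquad\xi\in\R,
\]
form an analytic contraction semigroup, whose generator has domain $D(L)$. They are symmetric for $(\cdot,\cdot)$ and satisfy $|U_t^\xi f|\le U_t^0|f|$.

We write $x\lesssim y$ if $|x|\le Cn^{C_0}y$ for large $n$. The exponent $C_0$ may change between occurrences, but \emph{depends only on} $a_0,b_0,K,\eta,\beta$. The constant $C$ may also depend on the orders $j$ and $M$ below. Since $\Delta\ge1/n$ eventually, $1/p$, the number of cells, and the suprema over $I$ of $m^{\pm1}$ and $(S')^{\pm1}$ are all $\lesssim1$.

On $I_k$ let
\[
\mathcal Vg(x)=\int_{x_k}^xS'(x')\int_{x_k}^{x'}g(x'')m(x'')\,dx''\,dx' .
\]
The function $f-\mathcal VLf$ is affine in $S$. Comparing norms on such functions gives
\begin{equation}\label{sob}
\sup_{I_k}\big(|f|+|\partial_Sf|\big)\lesssim\|f\mathbf 1_{I_k}\|+\|(Lf)\mathbf 1_{I_k}\| .
\end{equation}

\begin{lemma}\label{Ldecay}
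For $|\xi|\ge1$ and large $n$, $\|U_t^\xi\|\le\exp(\pi/2-ct|\xi|^{2/3})$.
\end{lemma}

\begin{proof}
We follow the resolvent method of Wei. By \cite[Theorem 1.3]{Wei}, the generator $H$ of a contraction semigroup on a Hilbert space satisfies $\|e^{tH}\|\le e^{\pi/2-t\Psi}$, where
\[
\Psi=\inf\{\|(H-\ii\lambda)f\|:\lambda\in\R,\ f\in D(H),\ \|f\|=1\}.
\]
Take $\|f\|=1$, $g=(L+\ii\xi\chi-\ii\lambda)f$ and $h=|\xi|^{-1/3}$. The real part of $(g,\bar f)$ gives $\int|f'|^2/S'\le\|g\|$. Let $\psi$ be $(\chi-\lambda/\xi)/h$ truncated to $[-1,1]$, and let $E=\{x\in I:|\chi(x)-\lambda/\xi|\le h\}$. The imaginary part of $(g,\psi\bar f)$ gives
\[
h^{-2}\int_{I\setminus E}|f|^2m\le\|g\|+Ch^{-1}\|g\|^{1/2}.
\]
The interval $E$ has length at most $2Kh$. Enclose it in a subinterval of $I$ of length $4Kh$. There $m$ and $1/S'$ are comparable to one constant, so Poincar\'e's inequality gives
\[
\int_E|f|^2m\le C\int_{I\setminus E}|f|^2m+Ch^2\|g\| .
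\]
Hence $1\le C(h^2\|g\|+h\|g\|^{1/2})$, and $\Psi\ge ch^{-2}$.
\end{proof}

\begin{lemma}\label{Lreg}
Let $|\xi|\le r^{-3}$, $\|f\|\le1$ and $w(t)=U_t^\xi f$. For $t\ge\Delta/2$, $j\ge0$ and every cell $I_k\subset I$,
\[
\sup_{I_k}\Big(\big|(\partial_t-\ii\xi x_k)^jw(t)\big|+\big|\partial_S(\partial_t-\ii\xi x_k)^jw(t)\big|\Big)\lesssim r^{-2j}.
\]
In particular, $\|Lw(t)\|\lesssim1$.
\end{lemma}

\begin{proof}
The function $\phi(t)=e^{-\ii\xi x_kt}w(t)$ solves $\partial_t\phi=L\phi+\ii\xi(\chi-x_k)\phi$. For $1\le\lambda\le2$ let
\[
\mathcal Q_\lambda=\{(t',x):|t'-t|\le\lambda r^2,\ |x-x_k|\le\lambda r,\ x\in I\}.
\]
For large $n$ these sets contain only positive times, and on them $|\xi(\chi-x_k)|\le Cr^{-2}$. Multiply the equation first by $\zeta^2\bar\phi\,m$ and then by $\zeta^2\partial_t\bar\phi\,m$, where $\zeta$ is a cutoff between two such sets, and take real parts. The Neumann condition removes the boundary terms. Since $1/S'\asymp m$, we obtain, for $\lambda<\lambda'$ and in $L^2(m\,dx\,dt)$,
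\[
\|\partial_x\phi\|_{\mathcal Q_\lambda}\le Cr^{-1}\|\phi\|_{\mathcal Q_{\lambda'}},\qquad\|\partial_t\phi\|_{\mathcal Q_\lambda}\le Cr^{-1}\|\partial_x\phi\|_{\mathcal Q_{\lambda'}}+Cr^{-2}\|\phi\|_{\mathcal Q_{\lambda'}} .
\]
Here $C$ depends only on $K$ and $\lambda'-\lambda$. Every time derivative of $\phi$ solves the same equation. Iteration therefore gives $\|\partial_t^j\phi\|_{\mathcal Q_1}\le C_jr^{-2j}$. Sobolev's inequality in time yields $\|\partial_t^j\phi(t)\mathbf 1_{I_k}\|\lesssim r^{-2j}$. By the equation, the same bound holds for $L\partial_t^j\phi(t)$, because $r^{-2}\lesssim1$. Now apply \eqref{sob}.
\end{proof}

On the cell $I_k$ put $\omega_k=m_0(x_k)$ and, for $z\in[0,1]$,
\begin{equation}\label{Fdef}
F_1(z)=\omega_kS'(x_k+pz),\qquad F_2(z)=\frac{m(x_k+pz)}{\omega_k},\qquad F_3(z)=\frac{\chi(x_k+pz)-x_k}pF_2(z).
\end{equation}
These functions are uniformly bounded. A tilde marks objects belonging to a second model.

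\begin{lemma}\label{Lmain}
There is an integer $M$, depending only on $a_0,b_0,K,\eta,\beta$, with the following property. Suppose that two models satisfy, uniformly over the cells,
\begin{equation}\label{match}
\mathcal S_{4M}(F)-\mathcal S_{4M}(\tilde F)=O(p^M).
\end{equation}
Then their laws of $(y_1,\dots,y_n)$ are at total variation distance $O(n^{-\beta})$.
\end{lemma}

\begin{proof}
Write $x\approx y$ if $x-y\lesssim(p/r)^{2M}=n^{-2\eta M}$. For operators and elements of $L^2$ this refers to the norm. Note that $p^M\approx0$. The integer $M$ is chosen at the end.

\emph{Step 1: transferring a solution between the models.}
A forward solution with frequency $\xi$ is $w(t)=U^\xi_{t-t_0}f$, where $\|f\|\le1$ and $|\xi|\le r^{-3}$. Call it \emph{regular} at $t$ if $t-t_0\ge\Delta/2$. It satisfies $Lw=\mathcal Dw$, with $\mathcal D=\partial_t-\ii\xi\chi$. On $I_k$,
\[
w=w^\circ+\mathcal V\mathcal Dw,\qquad w^\circ(t,x)=w(t,x_k)+\partial_Sw(t,x_k)\,\big(S(x)-S(x_k)\big).
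\]
Let $\tilde w^\circ$ have the same two coefficients, with $\tilde S(x)-\tilde S(x_k)$ in place of $S(x)-S(x_k)$. Define, cell by cell, the truncated Volterra series
\[
Pw=\sum_{l<M}(\mathcal V\mathcal D)^lw^\circ,\qquad\tilde Pw=\sum_{l<M}(\tilde{\mathcal V}\tilde{\mathcal D})^l\tilde w^\circ .
\]
In the variable $z$, put $\mathsf I_ig(z)=\int_0^zF_ig$. Then $S-S(x_k)=(p/\omega_k)\mathsf I_11$ and
\begin{equation}\label{VD}
\mathcal V\mathcal D=p^2(\partial_t-\ii\xi x_k)\,\mathsf I_1\mathsf I_2-\ii\xi p^3\,\mathsf I_1\mathsf I_3 .
\end{equation}
The operator $\partial_S$ removes an outer $\mathsf I_1$ and multiplies by $\omega_k/p$.

Let $t$ be a regular time. By Lemma \ref{Lreg} and $|\xi|p^3\le(p/r)^2$, each factor \eqref{VD} contributes $(p/r)^2$. We have
\[
w-Pw=(\mathcal V\mathcal D)^Mw,\qquad(\tilde{\mathcal D}-\tilde L)\tilde Pw=\tilde{\mathcal D}(\tilde{\mathcal V}\tilde{\mathcal D})^{M-1}\tilde w^\circ .
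\]
Consequently, uniformly on each cell,
\begin{equation}\label{p1}
Pw\approx w,\qquad\partial_SPw\approx\partial_Sw,\qquad\tilde{\mathcal D}\tilde Pw\approx\tilde L\tilde Pw .
\end{equation}
Moreover, $Pw$ is a linear combination of iterated integrals of $F$ over $[0,z]$, of length less than $2M$ and with coefficients $\lesssim1$. The function $\tilde Pw$ is the \emph{same} combination for $\tilde F$. By \eqref{match} and \eqref{p1},
\begin{equation}\label{p2}
\tilde Pw\approx w\quad\text{and}\quad\partial_{\tilde S}\tilde Pw\approx\partial_Sw\qquad\text{at both endpoints of every cell.}
\end{equation}

The construction also applies to a backward solution $u(t)=\tilde U^{\xi'}_{t_1-t}g$ of the second model, with $-\partial_t$ in place of $\partial_t$. Such a solution is regular when $t_1-t\ge\Delta/2$. Using the coefficients $u(t,x_k)$ and $\partial_{\tilde S}u(t,x_k)$, we obtain $\tilde Pu\approx u$ and a transferred function $Pu$ in the first model.

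Suppose that $w$ and $u$ are both regular at $t$. Their frequencies need not agree. Then
\begin{equation}\label{swap}
(\tilde Pw,u)^\sim\approx(\tilde Pw,\tilde Pu)^\sim\approx(Pw,Pu)\approx(w,Pu).
\end{equation}
For the middle relation, note that $m\,dx=p\omega_kF_2\,dz$. By the shuffle identity, the two integrals over a cell are the same combination of entries of $\mathcal S_{4M}(\tilde F)$ and of $\mathcal S_{4M}(F)$.

\emph{Step 2: a nearly conserved pairing.}
Let $w$ and $u$ have the same frequency on an interval $[t',t'']$ of length at most $\Delta$. Suppose that $w$ is regular there and that $u(t'')\in D(\tilde L)$ with $\|\tilde Lu(t'')\|\lesssim1$. A generator commutes with its semigroup, so $\|\tilde Lu(t)\|\lesssim1$ on the whole interval. By \eqref{sob}, $u$ and $\partial_{\tilde S}u$ are then $\lesssim1$ pointwise. Using \eqref{p1}, Green's formula on each cell and \eqref{p2}, we get
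\begin{align*}
\frac d{dt}(\tilde Pw,u)^\sim&=\sum_k\int_{I_k}\big(u\,\tilde{\mathcal D}\tilde Pw-\tilde Pw\,\tilde Lu\big)\tilde m\\
&\approx\sum_k\big[u\,\partial_{\tilde S}\tilde Pw-\tilde Pw\,\partial_{\tilde S}u\big]_{x_k}^{x_{k+1}}\approx\big[u\,\partial_Sw-w\,\partial_{\tilde S}u\big]_{-R}^R=0 .
\end{align*}
In the same way, $\frac d{dt}(w,Pu)\approx0$ if $u$ is regular on the interval and $\|Lw(t')\|\lesssim1$.

\emph{Step 3: crossing an observation time.}
For $|\xi|\le r^{-3}$ define a linear operator from $L^2(m)$ to $L^2(\tilde m)$ by
\[
J^\xi f=\tilde U^\xi_{\Delta/2}\big[\tilde Pw(\Delta/2)\big],\qquad w(t)=U_t^\xi f .
\]
Then $\|J^\xi\|\lesssim1$. We claim that
\begin{equation}\label{inter}
\tilde U_\Delta^{\xi'}J^\xi\approx J^{\xi'}U_\Delta^\xi,\qquad|\xi|,|\xi'|\le r^{-3}.
\end{equation}
Use the frequency $\xi$ on $[-\Delta,0]$ and $\xi'$ on $[0,\Delta]$. Run $w$ forward in the first model from $w(-\Delta)=f$, and $u$ backward in the second from $u(\Delta)=g$. At time $0$, form the expansions of $w$ from the left and those of $u$ from the right. Both are regular on these sides, and Lemma \ref{Lreg} gives $\|Lw(0)\|+\|\tilde Lu(0)\|\lesssim1$. Both are also regular at $\Delta/2$. Applying Step 2 and \eqref{swap} alternately,
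\[
(\tilde Pw,u)^\sim\big|_{-\Delta/2}\approx(\tilde Pw,u)^\sim\big|_0\approx(w,Pu)\big|_0\approx(w,Pu)\big|_{\Delta/2}\approx(\tilde Pw,u)^\sim\big|_{\Delta/2}.
\]
The first term is $(\tilde U_\Delta^{\xi'}J^\xi f,g)^\sim$ and the last is $(J^{\xi'}U^\xi_\Delta f,g)^\sim$. This proves \eqref{inter}.

By definition $J^01=1$. Applying \eqref{swap} with constant $u$ gives $(J^0f,1)^\sim\approx(f,1)$. Taking $\xi=0$, and then $\xi'=0$, in \eqref{inter} therefore yields
\begin{equation}\label{ends}
J^\xi1\approx\tilde U^\xi_\Delta1,\qquad(J^\xi f,1)^\sim\approx(U_\Delta^\xi f,1)\quad(\|f\|\le1).
\end{equation}

\emph{Step 4: densities.}
Put
\[
\mathcal K_y=\frac1{2\pi}\int_\R e^{-\ii\xi y}U_\Delta^\xi\,d\xi,\qquad\mathcal J_y=\frac1{2\pi}\int_{|\xi|\le r^{-3}}e^{-\ii\xi y}J^\xi\,d\xi .
\]
The first integral converges in norm by Lemma \ref{Ldecay}. Since $\Delta r^{-2}=n^{2\eta}$, its part over $|\xi|>r^{-3}$ is smaller than every power of $n$. Thus \eqref{inter} and \eqref{ends} give, uniformly in $y,y'$ and $\|f\|\le1$,
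\begin{equation}\label{interK}
\tilde{\mathcal K}_{y'}\mathcal J_y\approx\mathcal J_{y'}\mathcal K_y,\qquad\mathcal J_y1\approx\tilde{\mathcal K}_y1,\qquad(\mathcal J_yf,1)^\sim\approx(\mathcal K_yf,1).
\end{equation}
By the Feynman--Kac formula and Fourier inversion, $\mathcal K_y$ preserves positivity, and the density of the observations is $(\mathcal K_{y_n}\cdots\mathcal K_{y_1}1,1)/(1,1)$. In both models it is supported in $\Omega^n$, where $\Omega=[-R-K,R+K]$.

By \eqref{sob} and duality, $\|U^0_{\Delta/2}\|_{L^1\to L^2}\lesssim1$. Writing $U^\xi_\Delta=U^\xi_{\Delta/2}U^\xi_{\Delta/2}$ and using Lemma \ref{Ldecay}, we obtain $\|\mathcal K_y\|_{L^1\to L^2}\lesssim1$. Positivity now gives, uniformly in $j\ge1$,
\begin{equation}\label{mass}
\int_{\Omega^j}\|\mathcal K_{y_j}\cdots\mathcal K_{y_1}1\|\,dy\lesssim\int_{\Omega^{j-1}}(\mathcal K_{y_{j-1}}\cdots\mathcal K_{y_1}1,1)\,dy=(1,1)\le C .
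\end{equation}
The same holds in the second model. Define
\[
\varrho_j(y)=\big(\tilde{\mathcal K}_{y_n}\cdots\tilde{\mathcal K}_{y_{j+1}}\mathcal J_{y_j}\mathcal K_{y_{j-1}}\cdots\mathcal K_{y_1}1,1\big)^\sim,\qquad1\le j\le n .
\]
Let $\varrho_0$ and $\varrho_{n+1}$ be the unnormalized densities of the second and the first model, respectively. By \eqref{interK} and symmetry, for $0\le j\le n$,
\[
|\varrho_j-\varrho_{j+1}|\lesssim n^{-2\eta M}\,\|\mathcal K_{y_{j-1}}\cdots\mathcal K_{y_1}1\|\ \|\tilde{\mathcal K}_{y_{j+2}}\cdots\tilde{\mathcal K}_{y_n}1\|^\sim ,
\]
where empty products are identities. Integrate over $\Omega^n$, use \eqref{mass}, and sum over $j$. Both normalizing constants are bounded below. The total variation distance is therefore at most $Cn^{C_0-2\eta M}$, with $C_0$ independent of $M$. Choose $M\ge(C_0+\beta)/(2\eta)$.
\end{proof}

\section{Proofs of the Main Theorems}
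We use the two-point bound: if two admissible laws are at total variation distance less than $1/2$ and have parameter values $\psi,\psi'$, then $\mathcal R_n(\psi)\ge|\psi-\psi'|/2$.

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
We may assume $\eta<1$. Use \eqref{scales} with $\eta'=\eta/(4s+7)$ in place of $\eta$. Choose $K$ so that $(S_0,m_0,\mathrm{id})$ satisfies \eqref{model} with $K/2$. Take $M$ from Lemma \ref{Lmain}, and apply Lemma \ref{Lmatch} with $N=4M(M+1)$. Set
\begin{equation}\label{eps}
\epsilon=n^{-\eta'}p^{s+1},\qquad\text{so that}\qquad\epsilon^2=n^{-(4s+6)\eta'}\Delta^{s+1}.
\end{equation}

We carry out one construction for both $a=a_0$ and $a=a_n$. Put $\kappa=(a_0/a-1)/\epsilon^2$. Then $\sup|\kappa|=O(n^{-\eta'})$. For large $n$ and every $k$, Lemma \ref{Lmatch} provides $v_k\in\mathcal U$ with
\begin{equation}\label{same}
\mathcal S_N\big(g[v_k,\epsilon,\kappa(x_k+p\,\cdot)]\big)=\mathcal S_N(g[v_*,0,0]).
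\end{equation}
Define $v(x_k+pz)=v_k(z)$. Since each $v_k$ has compact support in $(0,1)$, $v$ is smooth, and $\|v\|_{C^j}\le C_jp^{-j}$. Let
\[
S'=S_0'e^{\epsilon v},\qquad m=m_0e^{-\epsilon v}(1+\epsilon^2\kappa),\qquad\chi(x)=x .
\]
Then $S'm=2/a$. The model therefore has squared diffusion coefficient exactly $a$, and its drift is
\[
b=-\frac a2\,\frac{S''}{S'}=\frac a{a_0}\,b_0-\frac a2\,\epsilon v' .
\]
Because $\epsilon p^{-s-1}\to0$, we have $\|b-b_0\|_{C^s}\to0$. For large $n$, $b\in\mathcal B$ and \eqref{model} holds. The two choices of $a$ define $b_n$ and $\tilde b_n$.

It remains to verify \eqref{match}. By \eqref{gdef}, on each cell,
\[
e^{\epsilon v}=g_0+\epsilon g_1,\qquad e^{-\epsilon v}(1+\epsilon^2\kappa)=g_0-\epsilon g_1+\epsilon^2g_2 .
\]
The functions $\omega_kS_0'(x_k+pz)$ and $m_0(x_k+pz)/\omega_k$ differ from their Taylor polynomials in $z$ of degree $M-1$ by $O(p^M)$, uniformly in $k$. Since $F_3=zF_2$, it follows that
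\begin{equation}\label{poly}
F_i(z)=\sum_{j=0}^2\Pi_{ij}(z)g_j(z)+O(p^M),\qquad i=1,2,3,
\end{equation}
where the polynomials $\Pi_{ij}$ have degree at most $M$ and are the same in both models. Now $z=\int_0^zg_0$. By the shuffle identity, each entry of $\mathcal S_{4M}(F)$ is, up to $O(p^M)$, a linear combination of entries of $\mathcal S_N(g)$ with coefficients depending only on the $\Pi_{ij}$. Hence \eqref{same} implies \eqref{match}, and Lemma \ref{Lmain} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
\emph{Lower bound.} Fix $\theta_0\in\operatorname{int}\Theta$. Lemma \ref{Lpar} with $b=b_*$ gives $\mathcal R_n(\theta)\ge cn^{-1/2}$. Next choose $\theta_n$ with $|\theta_n-\theta_0|=n^{-\eta}\Delta^{s+1}$. Apply Theorem \ref{T2} to $(a_{\theta_0},b_*)$ and $a_n=a_{\theta_n}$. Both resulting pairs belong to $\mathcal C_s(A)$ for large $n$. Thus $\mathcal R_n(\theta)\ge n^{-\eta}\Delta^{s+1}/2$.

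\emph{Upper bound.} Since $\Theta$ is bounded, the bound is trivial when $\Delta$ stays away from zero. By considering subsequences we may assume $\Delta\to0$. All estimates below are uniform over the model.

By stationarity, each summand of \eqref{contrast}, and each of its derivatives in $\vartheta$, has the law of a variable $G_{\sqrt{j\Delta}}$ from Lemma \ref{Lbias}. The components of $\nu$ are the Lebesgue measures on $[i,i+1]$, $0\le i\le q$. The successive differences of the averages of $B$ over these intervals have covariance matrix $\Gamma$. Hence, at $\delta=0$, the variable $qQ_{j,1}/a_\theta(X_0)$ is $\chi^2_q$ and independent of $X_0$. Put
\[
\mathbb C(\vartheta)=\int\big(\ell_\vartheta+e^{\ell_\theta-\ell_\vartheta}\big)\pi .
\]
By Lemma \ref{Lbias}(1) and \eqref{var}, every $\vartheta$-derivative of $\mathbb C_n-\mathbb C$ is $O(T^{-1/2}+\Delta^{s+1})$ in $L^2(P)$, uniformly in $\vartheta$. Sobolev's inequality on $\Theta$ shows that $\mathbb C_n-\mathbb C\to0$ in $C^2(\Theta)$ in probability. Moreover,
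\[
\mathbb C(\vartheta)-\mathbb C(\theta)\ge c\int(\ell_\vartheta-\ell_\theta)^2e^{-C|x|}dx,\qquad\nabla^2\mathbb C(\theta)=\Sigma\ge c\,\mathrm{Id}.
\]
By Assumption \ref{A2} and compactness, $\hat\theta_n$ is uniformly consistent. Expand $\mathbb C_n$ along the segment from $\theta$ to $\hat\theta_n$ and use $\mathbb C_n(\hat\theta_n)\le\mathbb C_n(\theta)$. With probability tending to one,
\begin{equation}\label{score}
|\hat\theta_n-\theta|\le C|\nabla\mathbb C_n(\theta)| .
\end{equation}

Write $\nabla\mathbb C_n(\theta)=\frac1{n'}\sum_{k\le n'}\zeta_k$. Here $\zeta_k$ is a fixed weighted sum of the terms $\dot\ell_\theta(x_{j,i})(1-Q_{j,i}/a_\theta(x_{j,i}))$ from the $k$th time block of length $n_0\Delta$. Let $h_k$ be its conditional expectation given the past at the start of that block. This is a function of $X_{(k-1)n_0\Delta}$. For each of these terms $\E[G_0|X_0]=0$, so Lemma \ref{Lbias} gives
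\[
|\E\zeta_1|\le C\Delta^{s+1},\qquad\E|h_1|^2\le C\Delta^{\min\{s+1,2\}} .
\]
Decompose
\begin{equation}\label{dec}
\nabla\mathbb C_n(\theta)=\frac1{n'}\sum_k(\zeta_k-h_k)+\frac1{n'}\sum_k(h_k-\E h_k)+\E\zeta_1 .
\end{equation}
The first sum consists of martingale differences with bounded second moments, so the first term is $O_{L^2}(n^{-1/2})$. By \eqref{var}, the mean square of the second term is at most $C\Delta^{\min\{s+1,2\}}/T\le C/n$. Together with \eqref{score}, this proves (1).

\emph{Asymptotic normality.} Under the conditions of (2), the last two terms of \eqref{dec} are $o_P(n^{-1/2})$. Let $\xi_k$ be defined as $\zeta_k$, with $W$ in place of $X$ and $1$ in place of $a_\theta$ and $\dot\ell_\theta$. The $\xi_k$ are identically distributed, centred, independent of the past of their block, and have all moments. Freezing the coefficients in \eqref{sde} gives
\[
\zeta_k-h_k=\dot\ell_\theta(X_{(k-1)n_0\Delta})\,\xi_k+O_{L^2}(\Delta^{1/2}).
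\]
The remainders are martingale differences, so they are negligible. The martingale central limit theorem and \eqref{var} yield
\[
\sqrt n\,\nabla\mathbb C_n(\theta)\xrightarrow{d}N(0,\varsigma_q\Sigma),\qquad\varsigma_q=n_0\E\xi_1^2 .
\]
Expanding $\nabla\mathbb C_n(\hat\theta_n)=0$ gives the stated limit.

Finally, $\xi_1=\sum_jc_j\xi^{(j)}$, where $\xi^{(j)}$ is an average of $n_0/(j(q+1))$ independent copies of $1-\chi_q^2/q$. Thus $n_0\E(\xi^{(j)})^2=2j(q+1)/q$. As $q\to\infty$, $c_1\to1$, while $c_j=O(1/q)$ and $j\le sq$ for the other $s$ indices. The triangle inequality gives $\varsigma_q^{1/2}=\sqrt2+O(q^{-1/2})$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C1}}]
The space $\operatorname{int}\Theta\times\mathcal B$ is open in a Fr\'echet space, and hence is a Baire space. The set in the statement is contained in the union, over $k,l\in\mathbb N$, of
\[
E_{k,l}=\big\{(\theta,b):P^n_{a_\theta,b}\big(|\tilde\theta_n-\theta|\le n^{-1/k}\big)\ge\tfrac34\text{ for all }n\ge l\big\}.
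\]
For fixed $n$, the map $(\theta,b)\mapsto P^n_{a_\theta,b}$ is continuous in total variation. Continuity in $b$, uniformly in $\theta$, follows from Girsanov's theorem and the formula for $\pi$. Continuity in $\theta$ is Lemma \ref{Lpar}. Hence $E_{k,l}$ is closed.

Every neighbourhood of a point $(\theta_0,b_0)$ contains a ball for $|\cdot|+\|\cdot\|_{C^s}$, for some $s$. Apply Theorem \ref{T2} with this $s$, $\eta=1/(2k)$ and $a_n=a_{\theta_n}$, where $|\theta_n-\theta_0|=n^{-\eta}$. For large $n$ the neighbourhood contains two points whose parameters differ by more than $2n^{-1/k}$ and whose laws are at distance less than $1/2$. They cannot both belong to $E_{k,l}$. Thus $E_{k,l}$ has empty interior.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
\emph{Upper bound.} For $\delta=\sqrt{j\Delta}$ put $V^t=(X_{\delta^2t}-X_0)/\delta$ and $\bar V=\int_0^1V^tdt$. By stationarity, $\pi(f)=\E\int_0^1f(X_{\delta^2t})\,dt$. Expand the integrand around $\bar X_{j,1}=X_0+\delta\bar V$. The linear term integrates to zero, so
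\[
\pi(f)-\E f(\bar X_{j,1})=j\Delta\int_0^1\E\,G(\delta,X_0,V^t,\bar V)\,dt,
\]
where
\[
G(\delta,x,v,\bar v)=(v-\bar v)^2\int_0^1(1-u)f''\big(x+\delta\bar v+u\delta(v-\bar v)\big)\,du .
\]
Choose $c'_1,\dots,c'_{s+2}$ with $\sum_jc'_j=1$ and $\sum_jc'_jj^l=0$ for $1\le l\le s+1$. Estimate $\pi(f)$ by
\[
\sum_{j=1}^{s+2}\frac{c'_j}{\lfloor n/j\rfloor}\sum_{i\le n/j}f(\bar X_{j,i}).
\]
Apply Lemma \ref{Lbias}(1) with $d_j=jc'_j$, uniformly in $t$. Since $\sum_jd_j=0$, the bias is $O(\Delta^{s+2})$. By \eqref{var}, the variance is $O(1/T)$.

\emph{Lower bound.} Let $(a_0,b_0)$ be an interior smooth pair, with invariant density $\pi_0$. For $\psi\in C_c^\infty(\R)$, the drift $b_0+ta_0\psi'/2$ has invariant density $\pi_t\propto e^{t\psi}\pi_0$. For any nonconstant continuous $g$ of polynomial growth, we can choose $\psi$ so that
\[
\frac d{dt}\pi_t(g)\Big|_{t=0}=\operatorname{Cov}_{\pi_0}(g,\psi)\ne0 .
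\]
By Girsanov's theorem, the Kullback--Leibler divergence between the two laws of the whole path is $O(Tt^2)$. Taking $g=f$ and $t=cT^{-1/2}$ gives $\mathcal R_n(\pi(f))\ge c'T^{-1/2}$. If $\pi_0(f'')=0$, then $f''$ is nonconstant, and a small perturbation with $g=f''$ removes this equality. We may therefore assume $\pi_0(f'')\ne0$.

Put $\eta'=\min\{\eta,1\}/(4s+10)$. With this $\eta'$ and $\beta=1$, choose $K,M,N,p$ and $\epsilon$ as in the proof of Theorem \ref{T2}. By Lemma \ref{Lmatch} there are $v,\tilde v\in C_c^\infty(0,1)$, independent of $n$, such that
\[
\mathcal S_N(1,v,v^2)=\mathcal S_N(1,\tilde v,\tilde v^2+\epsilon_0).
\]
In particular $\int_0^1(v-\tilde v)=0$ and $\int_0^1(v^2-\tilde v^2)=\epsilon_0$. Extend both functions periodically. Let $Z$ be the stationary diffusion with coefficients $(a_0,b_0)$, and put
\[
\chi(x)=x+\epsilon p\,v(x/p),\qquad\tilde\chi(x)=x+\epsilon p\,\tilde v(x/p).
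\]
By \eqref{eps}, $\|\chi-\mathrm{id}\|_{C^{s+2}}\to0$. The process $\chi(Z)$ is a stationary diffusion with coefficients
\[
a=\big((\chi')^2a_0\big)\circ\chi^{-1},\qquad b=\big(\chi'b_0+\tfrac12\chi''a_0\big)\circ\chi^{-1}.
\]
This pair belongs to $\mathcal C_s(A)$ for large $n$, and the same is true for $\tilde\chi(Z)$.

For the models $(S_0,m_0,\chi)$ and $(S_0,m_0,\tilde\chi)$, the functions $F_1,F_2$ coincide, and $F_3=(zg_0+\epsilon g_1)F_2$ with $g_1=v$ or $\tilde v$. Thus \eqref{poly} holds with the same polynomials in both models, and \eqref{match} follows. By Lemma \ref{Lmain}, the two laws of the observations are at distance $O(1/n)$.

On the other hand, Taylor's formula gives
\[
\E f(\chi(Z_0))-\E f(\tilde\chi(Z_0))=\epsilon p\int f'\pi_0\,(v-\tilde v)(x/p)\,dx+\frac{\epsilon^2p^2}2\int f''\pi_0\,(v^2-\tilde v^2)(x/p)\,dx+O(\epsilon^3p^3).
\]
Since $v-\tilde v$ has mean zero, repeated integration by parts shows that the first integral is $O(p^k)$ for every $k$. It is negligible because $\epsilon p\ge p^{s+3}$. The second integral converges to $\epsilon_0\pi_0(f'')\ne0$. The two moments therefore differ by at least
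\[
c\,\epsilon^2p^2=c\,n^{-(4s+10)\eta'}\Delta^{s+2}\ge c\,n^{-\eta}\Delta^{s+2}.
\]
The two-point bound completes the proof.
\end{proof}

\end{document}
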